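# Age-Violation Probabilities in Arbitrary Sampling Networks: A Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the complexity of computing the probability $p$ that the age of information (AoI) at a node of an arbitrary network exceeds a threshold. The general methods available take time exponential in the number of nodes, or of order $1/p$. We consider independent stationary links whose timing does not depend on the packets they carry, and we prove a dichotomy. If the age across each link has an increasing failure rate and an efficiently computable quantile function, then a randomized algorithm finds $p$ with relative error $\epsilon$ in time polynomial in the input size, $1/\epsilon$ and $\ln(1/p)$. For every link whose age does not have an increasing failure rate, it is NP-hard to approximate $p$ within some exponential factor, even in acyclic networks made of copies of that link. For preemptive memoryless networks, we give a fully polynomial randomized approximation scheme for the probability of any interval of ages at one node. In these networks, however, the exact average age is #P-hard to compute, and a joint violation probability at two nodes is NP-hard to approximate.

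## I. Introduction

A controller that acts on remote measurements needs them to be recent. If the newest update held by a node $v$ at time $t$ was generated at time $g_v(t)$, the age of information [1], [2] at that node is
$$\Delta_v(t)=t-g_v(t).$$
In safety-critical applications a small average age is not enough. The *age-violation probability* $\Pr[\Delta_v>x]$ must be very small, and the designer must be able to evaluate it.

Violation probabilities in multihop lines were studied in [3]–[5]. For arbitrary topologies with exponential service times, Bedewy *et al.* [6] proved that preemption is age-optimal, and Yates [7] found a recursion for the average age. Nasser, Issa and Abou-Faycal [8] then showed that the age at a node is distributed as the length of a shortest path with independent exponential weights (see also [9]). Joint moments were treated in [10], and non-Poisson updates on special topologies in [3], [11], [12].

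The characterization in [8] gives two ways of evaluating a violation probability $p$. One is a recursion over subsets of nodes, which takes exponential time. The other is to sample shortest paths, which takes about $1/p$ samples. Neither is efficient for rare violations in a large network. The same paper asks what happens when links are not memoryless, and observes that shortest paths do not give the joint distribution of the ages at different nodes.

In this paper, we determine when violation probabilities can be approximated in polynomial time. We allow any independent stationary links whose timing does not depend on the packets. The answer is governed by one property: whether the age across a single link has an increasing failure rate (IFR). If it does, and its quantiles are efficiently computable, the problem is tractable on every topology. If it does not, however slightly, approximation within an exponential factor is NP-hard. For memoryless networks we also approximate the whole marginal distribution, and we show that neither exact averages nor two-node violation probabilities are tractable under standard assumptions. To our knowledge, neither a polynomial-time relative approximation of these probabilities nor these hardness results were previously known.

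Several ingredients come from earlier work. Random shortest paths with discrete weights contain network reliability, which is #P-hard [13], and the subset Markov chain for exponential weights is due to Kulkarni [14]. Preservation of the IFR property under concave increasing maps is classical [15], [16]. Our algorithms are reductions to convex volume estimation [17], in the spirit of log-concave integration [18], and to reliability in acyclic graphs [19]. Ando [20] used a volume formulation for longest paths with uniform weights. Convexity plays an analogous role in minimizing pairwise energies [21], and encoding a maximum cut by two-phase gadgets is a standard device for spin systems [22]. The main work here is to build such gadgets from an arbitrary non-IFR link, and from memoryless links observed at two nodes.

## II. Main Result

**Definition 1 (Sampling Network).** A sampling network is a finite directed graph $G=(V,E)$, with parallel links allowed, and a source $\theta$ from which every node is reachable. The links carry independent random functions $\ell_e:\mathbb R\to\mathbb R$ such that:

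- $\ell_e$ is a nondecreasing, right-continuous step function with $\ell_e(t)\le t$.
- The process $t-\ell_e(t)$ is stationary.
- The mean number $\mu_e$ of jumps of $\ell_e$ per unit time is finite.

**Model.** A link $e=(u,w)$ repeatedly reads the buffer of $u$ and delivers its content to $w$. Among the readings delivered by time $t$, the latest was taken at time $\ell_e(t)$. The source is always up to date, and every node keeps its newest packet. Thus, for $v\neq\theta$,
$$g_v(t)=\max_{(e_1,\dots,e_j)\in\mathcal P(\theta\to v)}\ell_{e_1}\circ\cdots\circ\ell_{e_j}(t),$$
where $\mathcal P(\theta\to v)$ is the set of directed paths from $\theta$ to $v$.

The network is *memoryless* if each $\ell_e(t)$ is the last ring, up to time $t$, of a Poisson clock of rate $\mu_e$. This is the preemptive model of [8], in which Poisson packet generation is represented by one link leaving a virtual source. Other examples appear in Section III. Preemption upon arrival with non-exponential service is not covered, since the timing of such a link depends on its input.

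**Notation.** Let $m=|E|$. The *link age* $S_e$ has the distribution $F_e$ of $t-\ell_e(t)$. Put
$$H_e(s)=-\ln\Pr[S_e>s],\qquad \psi_e(z)=\sup\{s:H_e(s)\le z\}\quad(z\ge0),$$
so that $\psi_e(z)$ is the quantile of level $1-e^{-z}$. The link age is *IFR* if $H_e:\mathbb R\to[0,\infty]$ is convex. To *estimate $p$ to accuracy $\epsilon$*, where $0<\epsilon\le\frac12$, means to output a number within $\epsilon$ of $\ln p$ with probability at least $3/4$. Taking medians reduces the failure probability exponentially. We write $|z|=\sum_e z_e$ and $\mathbf 1=(1,\dots,1)$.

**Theorem 1.** *Let $p=\Pr[\Delta_v>x]$ for a node $v\ne\theta$ of a sampling network.*

*(a) Suppose that every link age is IFR, that rational upper bounds on the $\mu_e$ are given, and that the $\psi_e$ can be evaluated to any number of binary places in polynomial time. If $x$ is rational and $p>0$, then $p$ can be estimated to accuracy $\epsilon$ in time polynomial in the input size, $1/\epsilon$ and $\ln(1/p)$.*

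*(b) Fix any link whose age is not IFR. There are a rational $x$ and a constant $\gamma>0$ such that it is NP-hard to approximate $p$ within a factor $e^{\gamma m}$ in acyclic networks made of $m$ independent copies of this link. This holds even when $p\ge e^{-m/\gamma}$.*

**Remark 1.** Unless NP = RP, a fixed link with efficiently computable $\psi_e$ therefore admits an algorithm as in (a) if and only if its age is IFR. The quantity $\ln(1/p)$ is proportional to the number of leading zeros of $p$. Hard instances must have small $p$, since otherwise direct sampling works.

For memoryless networks we obtain the whole marginal distribution, with no dependence on $\ln(1/p)$.

**Theorem 2.** *Consider a memoryless network with rational rates and a node $v\neq\theta$. Let $0\le a<b$ be rational, with $b=\infty$ allowed. Then $\Pr[a<\Delta_v\le b]$ can be estimated to accuracy $\epsilon$ in time polynomial in $1/\epsilon$ and the binary length of the input.*

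Both the approximation and the restriction to one node matter.

**Theorem 3.** *Consider acyclic memoryless networks whose links all have rate $1$, with parallel links allowed.*

*(a) Computing $\mathbf E[\Delta_v]$ exactly is #P-hard under polynomial-time Turing reductions.*

*(b) For some $\gamma>0$, it is NP-hard to approximate $\Pr[\Delta_v>7,\ \Delta_{v'}>6]$ within a factor $e^{\gamma m}$, even when this probability is at least $e^{-m/\gamma}$.*

The proofs use the following published results.

- **Volume** [17]. Suppose a convex body is given by a weak membership oracle, an inner ball and an outer ball. Its volume can be estimated to accuracy $\epsilon$ in time polynomial in the dimension, $1/\epsilon$ and the binary length of the data.
- **Reliability** [19]. In an acyclic digraph whose arcs are independently open with given probabilities, the probability of an open path between two given vertices can be estimated to accuracy $\epsilon$ in time polynomial in the input size and $1/\epsilon$.
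- **Maximum cut** [23]. For some $\kappa_0>0$, it is NP-hard to determine within $\kappa_0k$ the size $\mathrm{mc}(\Gamma)$ of a maximum cut in a graph $\Gamma$ with $k$ edges and maximum degree $3$.
- **Linear extensions** [24]. Counting the linear extensions of a partial order is #P-hard.

### A. Description of the age as a shortest path

The identity of [8] extends to sampling networks by the backward exploration used in [9]. We include the argument for completeness.

**Lemma 1.** *With independent link ages $(S_e)$,*
$$\Delta_v=\min_{P\in\mathcal P(\theta\to v)}\sum_{e\in P}S_e\quad\text{in distribution}.$$
*Moreover, $F_e(s+\eta)-F_e(s)\le\mu_e\eta$ for $\eta>0$. In particular, link ages have no atoms.*

*Proof.* Fix $t$. Put $L(v)=t$, and let $L(u)$ be the maximum of $\ell_{e_1}\circ\cdots\circ\ell_{e_j}(t)$ over paths from $u$ to $v$. Since each $\ell_e$ is monotone and $\ell_e(s)\le s$, Dijkstra's algorithm finds these values in decreasing order. When it settles $w$, it examines the links entering $w$ for the first time. Give each of them the weight $L(w)-\ell_e(L(w))$.

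The pair $(w,L(w))$ depends only on links examined earlier. By independence and stationarity, the new weights are conditionally independent with laws $F_e$. Finally, $\Delta_v(t)=t-L(\theta)$ is the shortest-path length for these weights.

For the second claim, write $S(t)=t-\ell_e(t)$. The event $\{S(\eta)>s+\eta\}$ is contained in $\{S(0)>s\}$, and the two differ only if $\ell_e$ jumps in $(0,\eta]$. ∎

### B. Proof of Theorem 1(a)

Let $Z$ be a vector of $m$ independent $\mathrm{Exp}(1)$ variables. A *test* for a set $K\subseteq\mathbb R_+^m$ takes rational $z\ge0$ and $\eta\in(0,1]$, and certifies either $z+\eta\mathbf 1\in K$ or $z-\eta\mathbf 1\notin K$.

**Lemma 2.** *Let $K\subseteq\mathbb R_+^m$ be closed and convex, with $K+\mathbb R_+^m\subseteq K$. Suppose we are given a test for $K$, a rational $z^*\in K$ and a rational $r$ with $0\le r\le\inf_K|z|$. Put*
$$R=|z^*|-r+2m+2\lceil\ln(1/\epsilon)\rceil .$$
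*Then $\Pr[Z\in K]$ can be estimated to accuracy $O(\epsilon)$ in time polynomial in $R$, $1/\epsilon$ and the binary length of $(z^*,r)$, testing only points with $|z|\le r+R$.*

*Proof.* See Appendix A. ∎

The variable $\psi_e(Z_e)$ has law $F_e$. Since $H_e$ is convex, $\psi_e$ is continuous, increasing and concave. Hence
$$T(z)=\min_{P\in\mathcal P(\theta\to v)}\sum_{e\in P}\psi_e(z_e)$$
is continuous, nondecreasing and concave. The set $K=\{z\ge0:T(z)\ge x\}$ therefore has the form required in Lemma 2. Path lengths have no atoms, so Lemma 1 gives $p=\Pr[Z\in K]$.

To construct a test, note that $F_e(\psi_e(z))=1-e^{-z}$. By Lemma 1,
$$\psi_e(z+\eta)-\psi_e(z)\ge\eta e^{-z-\eta}/\mu,$$
where $\mu$ bounds all the rates. Moving from a vector $z$ to $z\pm\eta\mathbf 1$ within $\mathbb R_+^m$ thus changes $T$ by at least $\eta e^{-|z|-1}/\mu$. Computing $T(z)$ with a smaller error by Dijkstra's algorithm, and comparing it with $x$, gives a test. The number of binary places needed is polynomial in $|z|$, $\ln(1/\eta)$ and the input size.

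Apply the test with $\eta=1$ to the points $j\mathbf 1$, $j=0,1,2,\dots$. Since $K\neq\varnothing$, we find an integer $\rho$ with $\rho\mathbf 1\in K$ and $(\rho-3)\mathbf 1\notin K$. Then $Z\in K$ forces some coordinate to exceed $\rho-3$, so $\rho\le3+\ln(m/p)$. Lemma 2 with $z^*=\rho\mathbf 1$ and $r=0$ completes the proof. ∎

### C. A criterion for hardness

Both inapproximability proofs use the following criterion. Throughout, $\Gamma$ is a graph with $n$ vertices, $k$ edges, maximum degree $3$ and no isolated vertex.

**Lemma 3.** *There is an absolute constant $\beta_0\ge2$ with the following property. Fix constants $\alpha\ge0$, $\beta\ge\beta_0$ and $\zeta>0$, a random variable $\sigma$, and a symmetric function $\Psi$ with values in $[0,1]$. Suppose that a label $\xi(\sigma)\in[0,1]\cup\{*\}$ satisfies:*

1. *$\big|\ln\Psi(\sigma,\sigma')+\alpha-\beta|\xi(\sigma)-\xi(\sigma')|\big|\le1$ whenever neither label is $*$.*
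2. *$\Pr[\xi=*]\le e^{-3\alpha}$.*
3. *Each of the events $\{\xi\le1/\beta\}$ and $\{\xi\ge1-1/\beta\}$ has probability at least $1/(2\beta)$.*

*Suppose that from $\Gamma$ we can construct, in polynomial time, a network with $m=\Theta(k)$ links and an event of probability*
$$p=\zeta^n\,\mathbf E\Big[\prod_{\{i,j\}\in E(\Gamma)}\Psi(\sigma_i,\sigma_j)\Big],\tag{1}$$
*where the $\sigma_i$ are independent copies of $\sigma$. Then, for some $\gamma>0$, we have $p\ge e^{-m/\gamma}$, and it is NP-hard to approximate $p$ within a factor $e^{\gamma m}$.*

*Proof.* See Appendix B. ∎

### D. Proof of Theorem 1(b)

Let $s_{\min}$ be the essential infimum of the link age, and let $S$ be the link age minus $s_{\min}$. Let $\omega\le\infty$ be the essential supremum of $S$, and put $H(s)=-\ln\Pr[S>s]$. This function is continuous and nondecreasing on $(-\infty,\omega)$. By hypothesis, it is not convex on $(0,\omega)$.

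A *gadget* is an acyclic two-terminal network of copies of the link, in which all paths between the terminals have the same number of links, called its *depth*. Its *length* is the shortest-path length when the weights are independent copies of $S$. A distribution is *realizable* if it is a weak limit of gadget lengths.

**Lemma 4.** *Every constant $d\ge0$ is realizable, and so is the minimum of finitely many independent realizable variables. Finitely many realizable distributions can be approximated by gadgets of a common depth.*

**Lemma 5.** *There are $0<y_-<y_+<\omega$ and $d>0$ with the following properties, where $s=y_+-y_-$.*

1. *We have $0<d-s<d+s<\omega$ and $\kappa:=2H(d)-H(d-s)-H(d+s)>0$.*
2. *Let $A$ and $B$ be independent, each distributed as the minimum of $y_+$ and $M$ independent copies of $S$. As $M\to\infty$, the law of $(A,B)$ given $A+B>y_++y_-$ tends to the uniform law on $\{(y_+,y_-),(y_-,y_+)\}$.*

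*Proofs.* See Appendix C. ∎

Given $\Gamma$, create nodes $\theta$ and $v$, and two nodes $i^-,i^+$ for each vertex $i$. Insert disjoint gadgets of three types:

- One of the first type from $\theta$ to $i^-$, of length $A_i$, and another from $i^+$ to $v$, of length $B_i$.
- One of the second type from $i^-$ to $i^+$, of length $C_i$.
- One of the third type from $i^-$ to $j^+$, of length $D_{ij}$, for each ordered pair of adjacent vertices.

The second and third types will have equal depth, so all paths from $\theta$ to $v$ have the same number $L$ of links. By Lemma 1, $\Delta_v-Ls_{\min}$ is distributed as the minimum of all the sums $A_i+C_i+B_i$ and $A_i+D_{ij}+B_j$.

Put $x_0=y_++y_-+d$ and $x=x_0+Ls_{\min}$. Then $\Pr[\Delta_v>x]$ has the form (1). Here $\zeta=\Pr[A+B+C>x_0]$, the variable $\sigma=(A,B)$ has its conditional law given this event, and
$$\Psi\big((a,b),(a',b')\big)=\Pr[D>x_0-a-b']\cdot\Pr[D>x_0-a'-b].$$

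We first check Lemma 3 for ideal laws. Let $A,B$ be as in Lemma 5, let $C=d$, and let $D$ be the minimum of $N$ copies of $S$. At the points $(y_+,y_-)$ and $(y_-,y_+)$,
$$\ln\Psi(\sigma,\sigma')=\begin{cases}-2NH(d),&\sigma=\sigma',\\ -2NH(d)+N\kappa,&\sigma\ne\sigma'.\end{cases}$$
Choose the parameters in the following order.

1. Choose $N$ so that $\beta=N\kappa\ge\beta_0$, and put $\alpha=2NH(d)$. Note that $\alpha\ge\beta$.
2. Choose disjoint open neighborhoods of the two points, label them $1$ and $0$, and label everything else $*$. By continuity, condition 1 holds with error at most $1/2$ if the neighborhoods are small enough.
3. By Lemma 5, choose $M$ so that $\Pr[\xi=*]\le e^{-3\alpha}/2$.

By Lemma 4 the ideal laws are realizable, so we replace them by gadget approximations of a common depth. The ideal $A$ and $B$ have atoms only at $y_+$, so $\Pr[A+B+C=x_0]=0$. The conditional law of $(A,B)$ therefore converges weakly to the ideal one. The set labelled $*$ is closed, so condition 2 holds for good enough approximations. By symmetry, each of the labels $0$ and $1$ then has probability at least $(1-e^{-3\alpha})/2$, which gives condition 3.

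The survival function of $D$ converges uniformly, because its limit is continuous. The ideal $\Psi$ is bounded away from zero on the two neighborhoods, so condition 1 also holds for good enough approximations.

Fix gadgets for which all three conditions hold with room to spare. Gadget lengths have no atoms, so the conditions survive a small change in $x$, and we may take $x$ rational. The gadgets and $x$ depend only on the link, not on $\Gamma$. The network has $\Theta(k)$ links, and Lemma 3 applies. ∎

### E. Proof of Theorem 2

Here $T(z)=\min_P\sum_{e\in P}z_e/\mu_e$ is homogeneous of degree one and can be computed exactly. In this subsection, $F$ and $f$ denote the distribution function and density of $\Delta_v$, and we put $H=-\ln(1-F)$ and $h=H'$. A change of variables gives, for every interval $I$ and $t\ge1$,
$$\Pr[\Delta_v\in tI]=t^m\int_{\{T\in I\}}e^{-t|z|}\,dz\le t^m\Pr[\Delta_v\in I].\tag{2}$$

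*The upper tail.* Let $c$ be the minimum cut between $\theta$ and $v$ for the capacities $\mu_e$, and let $(\varphi_P)$ be a path decomposition of a maximum flow. Every $z$ in $K=\{T\ge x\}$ satisfies
$$|z|\ge\sum_P\varphi_P\sum_{e\in P}z_e/\mu_e\ge cx.$$
Let $z_e^*=x\mu_e$ on a minimum cut and $z_e^*=0$ elsewhere. Then $z^*\in K$ and $|z^*|=cx$. Lemma 2 with $r=cx$ estimates $1-F(x)$ in fully polynomial time.

*The lower tail.* Put $L=\lceil m^2/\epsilon\rceil$ and $\delta=x/L$. Build an acyclic graph on $V\times\{0,\dots,L\}$ as follows. The arcs $(u,i-1)\to(u,i)$ are always open. For each link $e=(u,w)$, the arcs $(u,i-1)\to(w,i)$ are independently open with probability $1-e^{-\mu_e\delta}$.

Once $u$ is reached, the number of steps until $e$ has an open arc is distributed as $\lceil S_e/\delta\rceil$. The exploration in Lemma 1, run forward, shows that these waiting times are independent. Rounding adds at most $m\delta$ to any path. Hence the probability $q$ of an open path from $(\theta,0)$ to $(v,L)$ satisfies
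$$F(x)\ge q\ge F(x-m\delta)\ge(1-m/L)^mF(x)\ge(1-\epsilon)F(x),$$
where the third inequality follows from (2).

Round the arc probabilities down to rationals with relative error at most $\epsilon/L$. This loses at most another factor $1-\epsilon$, since an open path has $L$ arcs. The algorithm of [19] now estimates $F(x)$.

*Intervals.* Let $0<a<b<\infty$. The two tail estimates together give $H(x)$ with small relative error: use the lower tail when its estimate is at most $1/2$, and the upper tail otherwise. Since
$$\Pr[a<\Delta_v\le b]=e^{-H(a)}\big(1-e^{-(H(b)-H(a))}\big),$$
it remains to find $H(b)-H(a)$ with small relative error.

The law of $\Delta_v$ is a finite mixture of sums of exponentials [14], so $f$ is smooth and positive on $(0,\infty)$. We claim that
$$0\le xh'(x)\le m\,h(x).\tag{3}$$
The set $\{(z,x):T(z)\ge x\}$ is convex, so Prékopa's theorem on marginals of log-concave functions [15] shows that $H$ is convex. This gives the first inequality.

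For the second, write $1-F(x)=x^m\int_{\{T\ge1\}}e^{-x|z|}dz$. The integral is log-convex in $x$, so $h'\le m/x^2$. This proves (3) when $xh\ge1$. When $xh<1$, use $xf'\le(m-1)f$, which follows from (2), to obtain $xh'/h=xf'/f+xh\le m$.

Now put $\eta=\epsilon/m$. If $b\ge(1+\eta)a$, convexity and $H(0)=0$ give $H(b)-H(a)\ge\eta H(b)/2$. We can then subtract estimates of relative error $\epsilon\eta$. If $b<(1+\eta)a$, then by (3) the function $h$ varies by a factor at most $e^\epsilon$ on $[a,(1+\eta)a]$. Thus $H(b)-H(a)$ is within this factor of
$$\frac{b-a}{\eta a}\big(H((1+\eta)a)-H(a)\big),$$
which the first case estimates. Rescaling $\epsilon$ by a constant completes the proof. ∎

### F. Proof of Theorem 3

*Part (a).* Take a partial order on $n$ elements, in which element $i$ has $d_i^-$ predecessors and $d_i^+$ successors. Insert a link $i\to j$ whenever $i\prec j$. Add $d_i^++1$ links $\theta\to i$ and $d_i^-+1$ links $i\to v$. Node $i$ now has in-degree and out-degree $d_i=d_i^-+d_i^++1$. Let $c$ be the out-degree of $\theta$, which equals the in-degree of $v$.

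For a set $U$ containing $\theta$ but not $v$, let $o(U)$ count the links leaving $U$, and let $o(U,w)$ count those that enter $w$. By the balance of degrees, $o(U)-c$ is the number of links entering $U$. Hence $o(U)=c$ exactly when $U\setminus\{\theta\}$ is closed under taking predecessors.

With exponential weights, the set of nodes within distance $t$ of $\theta$ is a Markov chain that adds $w$ to $U$ at rate $o(U,w)$ [14]. Therefore
$$\Lambda(r):=\mathbf E[e^{-r\Delta_v}]=\sum_{w_1,\dots,w_j}\ \prod_{i=1}^j\frac{o(U_{i-1},w_i)}{o(U_{i-1})+r},$$
where the sum is over sequences of distinct non-source nodes ending at $v$, and $U_i=\{\theta,w_1,\dots,w_i\}$.

Regard $\Lambda$ as a rational function. A term has a pole of order $n+1$ at $-c$ exactly when $j=n+1$ and $(w_1,\dots,w_n)$ is a linear extension. The numerator of each such term is $c\prod_id_i$. Thus
$$\lim_{r\to-c}(r+c)^{n+1}\Lambda(r)=c\,\Big(\prod_id_i\Big)\cdot\#\{\text{linear extensions}\}.\tag{4}$$

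Adding $r$ direct links from $\theta$ to $v$ makes the average age equal to $(1-\Lambda(r))/r$. Moreover, $\Lambda(r)\prod_{j=1}^m(r+j)^{n+1}$ is a polynomial of degree less than $m(n+1)$. The average ages for $r=1,\dots,m(n+1)$, which are rationals of polynomial length, determine it by interpolation. Equation (4) then gives the number of linear extensions. ∎

*Part (b).* A *delay $d$* is a chain of $Jd$ links of rate $J$. Its crossing time has mean $d$ and variance $d/J$. The rates $J$, $M$ and $\beta$ below are fixed integers, so every link can be replaced by parallel links of rate $1$. Create nodes $\theta,v,v'$ and the following parts.

- For each vertex $i$ of $\Gamma$, join $\theta$ to a node $i^-$ by a link of rate $M$ in parallel with a delay $3$. Join a node $i^+$ to $v$ in the same way. Join $i^-$ to $i^+$ by a delay $2$.
- For each ordered pair $(i,j)$ of adjacent vertices, add a link of rate $\beta$ between two new nodes, and call it a *gate*. Its tail is fed by a delay $3$ from $\theta$ and a delay $1$ from $i^-$. Its head feeds a delay $1$ to $j^+$ and a delay $3$ to $v'$.

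Observe the network at time $7$. The event $\{\Delta_v>7,\Delta_{v'}>6\}$ says that nothing generated since time $0$ has reached $v$, and nothing generated since time $1$ has reached $v'$.

Let $A_i$ and $A_i'$ be the first times at which $i^-$ holds a packet generated since time $0$ and since time $1$, respectively. Let $C_i$ be the time needed to cross the delay from $i^-$ to $i^+$, starting at time $A_i$. Let $7-B_i$ be the last time at which a packet can leave $i^+$ and reach $v$ by time $7$. The vectors $(A_i,A_i',B_i,C_i)$ are i.i.d. and independent of the gates and their delays.

The event requires $A_i+C_i+B_i>7$ for every $i$. Its remaining requirement is that each gate be silent on two time intervals. With exact delays, the intervals for the gate $(i,j)$ are
$$[\min(3,A_i+1),\ 6-B_j]\qquad\text{and}\qquad[\min(4,A_i'+1),\ 4].\tag{5}$$
Given the vertex variables, different gates behave independently. So (1) holds with $\zeta=\Pr[A+B+C>7]$, with $\sigma=(A,A',B)$ conditioned on this event, and with $\Psi$ the product of the silence probabilities of the two gates of an edge.

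First suppose that the delays are exact. Then $A$ and $B$ are independent copies of $\min(\mathrm{Exp}(M),3)$, conditioned on $A+B>5$. Before conditioning,
$$\Pr[A,B<3,\ A+B>5]=\int_0^1(1-u)M^2e^{-M(5+u)}\,du\sim Me^{-5M},$$
while the part with $A=3$ or $B=3$ has probability at most $2e^{-5M}$. On the first part $A'=A$, and given $A+B=5+u$, the variable $A$ is uniform on $(2+u,3)$. Consequently, as $M\to\infty$,
$$\sigma\ \Rightarrow\ (2+X,\ 2+X,\ 3-X),\qquad X\text{ uniform on }[0,1].\tag{6}$$

Fix an integer $\beta\ge\beta_0$, and put $\alpha=2\beta$ and $\delta=1/(8\beta)$. Define $\xi=A-2$ on the open set
$$\{2<A<3,\ |A'-A|<\delta,\ |A+B-5|<\delta\},$$
and $\xi=*$ elsewhere. By (6), conditions 2 and 3 of Lemma 3 hold with room to spare for a large fixed $M$.

If neither label is $*$, the intervals (5) are $[3,3+\xi_j]$ and $[3+\xi_i,4]$, up to an error $\delta$ in one endpoint of each. Their union has length within $2\delta$ of $1-\max(\xi_i-\xi_j,0)$. Adding the two gates of an edge gives
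$$\big|\ln\Psi+2\beta-\beta|\xi_i-\xi_j|\big|\le4\beta\delta=\tfrac12 .$$

Finally, let $J\to\infty$ with $M$ and $\beta$ fixed. The vector $(A,A',B,C)$ converges in law to its ideal version, for which $\Pr[A+B+C=7]=0$. So the law of $\sigma$ converges weakly, and conditions 2 and 3 persist. Given the vertex variables, each endpoint in (5) is perturbed by $O(J^{-1/2})$ in mean, uniformly. Hence $\Psi$ converges uniformly, and condition 1 persists too. Fixing a large $J$ and applying Lemma 3 completes the proof. ∎

## III. Examples

### A. Renewal gossip

Suppose that a link copies a buffer instantaneously at the points of a stationary renewal process, with inter-update time $X>0$ of finite mean. The link age has density $\Pr[X>s]/\mathbf E[X]$, so its failure rate is $1/\mathbf E[X-s\mid X>s]$. It is therefore IFR exactly when $X$ has nonincreasing mean residual life.

Periodic updates with independent uniform phases fall on the IFR side. Lognormal and finite-mean Pareto inter-update times fall on the hard side. So does every nontrivial mixture of two exponentials, however close their rates. For gamma or Weibull times, the link age is IFR if and only if the shape parameter is at least $1$. In these two families, the memoryless model lies exactly on the boundary.

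### B. Non-preemptive service

Suppose that a link has i.i.d. positive service times of finite mean, and starts sending the current content of its tail as soon as it finishes a transmission. Its age is the elapsed service time plus an independent complete service time.

If the service time is IFR, both terms are IFR, and so is their sum [25]. If the service time has no exponential moment, then neither does the link age. Since IFR laws have exponential tails, Theorem 1(b) applies in that case.

## IV. Applications and Computational Aspects

### A. Averages of functions of the age

The average of a nonnegative step function of the age is a nonnegative combination of interval probabilities. In memoryless networks, Theorem 2 therefore approximates it with relative error $\epsilon$, in time polynomial in $1/\epsilon$ and the descriptions of the network and the function. This holds even when the average is dominated by very rare ages.

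### B. Several nodes

The minimum age over a set of non-source nodes is the age at the node obtained by merging them. Theorems 1(a) and 2 thus cover simultaneous violations of a *common* threshold at any number of nodes. By Theorem 3(b), two nodes with different thresholds already give a hard problem.

This sharpens Remark 1 of [8], which notes that the ages and the shortest-path lengths $\tilde\Delta_v$ have different joint laws. In a unit-rate network, the event $\{\tilde\Delta_v\ge7,\ \tilde\Delta_{v'}\ge6\}$ is convex in the weights, so Lemma 2 estimates its probability in polynomial time. The corresponding probability for the true ages is NP-hard to approximate.

### C. Poisson generation at the source

The hardness results remain true if a Poisson generator of rate $\lambda$, written in binary, is placed in front of $\theta$, as in [8]. By Lemma 1, it adds an independent $\mathrm{Exp}(\lambda)$ variable to the age. The average age increases by $1/\lambda$, so Theorem 3(a) is unaffected.

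The probabilities in Theorems 1(b) and 3(b) change by at most $2\sum_e\mu_e/\lambda$. For one node, this holds because the argument of Lemma 1 bounds the density of $\Delta_v$ by $\sum_e\mu_e$. For two nodes, the event changes only if a link leaving $\theta$ rings between time $0$ or $1$ and the next generation instant. Both probabilities are at least $e^{-m/\gamma}$, so a rate $\lambda$ with $O(m)$ binary digits makes the change negligible.

## V. Conclusion

For sampling networks with efficiently computable link quantiles, and assuming NP ≠ RP, the IFR property of the link age is the exact condition for approximating age-violation probabilities in time polynomial in the input size, $1/\epsilon$ and $\ln(1/p)$. In memoryless networks the whole marginal distribution can be approximated, while exact averages and two-node violation probabilities are hard.

The polynomials inherited from [17] and [19] have high degree, and we make no claim about practical running times. A sampler designed for the shortest-path polyhedron could be much faster. It also remains to classify links whose timing reacts to the packets, such as preemptive servers with non-exponential service.

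## Appendix A: Proof of Lemma 2

Put $p=\int_Ke^{-|z|}dz$ and $u(z)=|z|-r$. The map $z\mapsto(z+z^*)/2$ sends $K$ into itself, so
$$\int_Ke^{-(|z|+|z^*|)/2}\,dz\le2^mp.$$
If $u(z)>R$, then $e^{-|z|}\le\epsilon e^{-m}e^{-(|z|+|z^*|)/2}$. Such points therefore contribute at most $\epsilon p$ to $p$.

Let $D=\lceil R^2/\epsilon\rceil$, so that $R/D\le1/2$. Consider the convex body
$$\mathcal B=\{(z,y)\in K\times\mathbb R^D:\ u(z)\le R,\ \ 0\le y_i\le1-u(z)/D\ \text{ for all }i\}.$$
For $0\le u\le R$ we have $e^{-u-\epsilon}\le(1-u/D)^D\le e^{-u}$. Hence
$$(1-\epsilon)e^{-\epsilon}\,p\le e^{-r}\,\mathrm{vol}(\mathcal B)\le p.$$
The body contains $(z^*+[0,1]^m)\times[0,\frac12]^D$ and lies in $[0,r+R]^m\times[0,1]^D$. This supplies the inner and outer balls.

It remains to give a weak membership oracle, which must certify that a point is close to $\mathcal B$ or close to its complement. Check the linear constraints exactly. If they hold, apply the test to $z$ with a small $\eta$.

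If $z-\eta\mathbf 1\notin K$, the point is within $\eta\sqrt m$ of the complement. If $z+\eta\mathbf 1\in K$, then $(z+\eta\mathbf 1,y)$ violates the upper constraints by at most $m\eta$. These constraints have slack at least $1/2$ at $(z^*,0)$. Moving a fraction $2m\eta$ of the way to $(z^*,0)$ therefore gives a point of $\mathcal B$. The lemma follows from [17]. ∎

## Appendix B: Proof of Lemma 3

Let $Q$ be the expectation in (1). For any labels $\xi_i\in[0,1]$, cutting at a uniformly random level shows that $\sum_{\{i,j\}}|\xi_i-\xi_j|\le\mathrm{mc}(\Gamma)$.

Let $N_*$ be the number of vertices labelled $*$, and relabel them $0$. Use $\Psi\le1$ on the at most $3N_*$ edges that touch them, and condition 1 on the other edges. This gives
$$\prod\Psi\le\exp\big(-\alpha k+\beta\,\mathrm{mc}(\Gamma)+k+3\alpha N_*\big).$$
By condition 2, $\mathbf E[e^{3\alpha N_*}]\le2^n$.

Conversely, by condition 3, with probability at least $(2\beta)^{-n}$ all the labels are within $1/\beta$ of the indicator of a fixed maximum cut. On this event $\prod\Psi\ge\exp(-\alpha k+\beta\,\mathrm{mc}(\Gamma)-3k)$. Since $\ln p=n\ln\zeta+\ln Q$ and $n\le2k$,
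$$\big|\ln p-n\ln\zeta+\alpha k-\beta\,\mathrm{mc}(\Gamma)\big|\le\big(3+2\ln(2\beta)\big)k.\tag{7}$$

Choose $\beta_0\ge2$ so that $(5+2\ln(2\beta))/\beta<\kappa_0$ for all $\beta\ge\beta_0$. By (7) and $m=\Theta(k)$, a small enough constant $\gamma$ satisfies both $p\ge e^{-m/\gamma}$ and $\gamma m\le k$.

An approximation of $p$ within a factor $e^{\gamma m}$ then determines $\ln p$ within $k$. Replacing $\ln\zeta$, $\alpha$ and $\beta$ by fixed, sufficiently close rationals, and rounding, costs at most another $k$. By (7), we obtain $\mathrm{mc}(\Gamma)$ within $\kappa_0k$, which is NP-hard. ∎

## Appendix C: Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* The essential infimum of $S$ is $0$, so a large bundle of parallel links has depth one and length close to $0$ in probability. Appending such bundles raises the depth of a gadget to any prescribed value with an arbitrarily small change in its length. This proves the claim about a common depth and the case $d=0$. Placing gadgets of equal depth in parallel realizes minima.

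Let $d,\delta>0$, and let $G_j$ be the distribution function of a sum of $j$ independent copies of $S$. Then $G_j(d)>0$, and for every $t>0$,
$$G_j(d)\le e^{td}\big(\mathbf E[e^{-tS}]\big)^j.$$
Since $S$ has no atom at $0$, we have $\mathbf E[e^{-tS}]\to0$ as $t\to\infty$. Thus $G_j(d)^{1/j}\to0$, and so $\liminf_jG_j(d)/G_{j-1}(d)=0$. On the other hand, $G_j(d+\delta)\ge G_1(\delta)G_{j-1}(d)$. For any $W\ge1$ we can therefore find $j$ with
$$G_j(d+\delta)\ge W^2G_j(d).$$

Place $\lceil W/G_j(d+\delta)\rceil$ chains of $j$ links in parallel. The length of this gadget is at most $d$ with probability at most $2/W$. It exceeds $d+\delta$ with probability at most $e^{-W}$. Letting $W\to\infty$ and $\delta\to0$ realizes $d$. ∎

*Proof of Lemma 5.* There is $t_0>0$ such that, for every $t\in(0,t_0]$, some $y$ satisfies
$$0<y-t<y+t<\omega\qquad\text{and}\qquad H(y-t)+H(y+t)<2H(y).\tag{8}$$
Otherwise, along a sequence $t\to0$, the linear interpolations of $H$ on $t\mathbb Z\cap(0,\omega)$ would be convex. They converge to $H$, which would then be convex on $(0,\omega)$.

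Take $t=t_0/2$ and $y$ as in (8). Minimize $\Phi(a,b)=H(a)+H(b)$ over the compact triangle $\{a,b\le y+t,\ a+b\ge2y\}$. By (8) and monotonicity, no minimizer has $a=b$. Among the minimizers, keep those with the largest $a+b$, and among these choose one with the smallest $\max(a,b)$. By symmetry, we may write it as $(y_+,y_-)$ with $y_+>y_-$. Then $0<y_+-y_-\le t_0$, and (8) with this step supplies $d$ and proves property 1.

By this choice, the only minimizers of $\Phi$ on the smaller triangle
$$\mathcal T=\{a,b\le y_+,\ a+b\ge y_++y_-\}$$
are the corners $(y_+,y_-)$ and $(y_-,y_+)$. Let $\Phi_0$ be the minimum value. The conditioning event in property 2 puts $(A,B)$ in $\mathcal T$, and its probability is at least
$$\Pr[A=y_+]\Pr[B>y_-]=e^{-M\Phi_0}.$$

Remove open neighborhoods of the two corners from $\mathcal T$. By continuity and compactness, what remains is covered by finitely many quadrants $(a,\infty)\times(b,\infty)$ with $\Phi(a,b)>\Phi_0$. Each has probability at most $e^{-M\Phi(a,b)}=o(e^{-M\Phi_0})$. The conditional law therefore concentrates on the two corners, and by symmetry their weights are equal. ∎
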